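\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{The Advantage of Coherent Chain-of-Thought:\\
A Short Proof from the Variance of One Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-Thought (CoT) prompting lets a model consult both the question and its own
intermediate result before it answers. For linear attention on noisy regression, Cui et
al.\ determined the optimal loss of this procedure (Coherent CoT) and showed that it beats
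a chain of isolated in-context learning steps (Stepwise ICL). Their proof expands the loss
into sums over as many as four demonstration examples at a time. We give a proof that
needs the variance of only one example. The error in the learned regression vector splits
into a bias, an average of independent vectors, and a small remainder. The optimal
parameters and loss then follow by completing a square. The argument is uniform in the
attention parameters, so it applies to the true global minimizers. We also prove the
strict advantage of Coherent CoT at every prompt length, and use the same variance to
correct the accompanying sensitivity formulas.
\end{abstract}

\section{Introduction}

Language models often solve a problem more reliably when the examples in the prompt
display intermediate steps, a practice known as Chain-of-Thought (CoT)
prompting~\cite{wei}. One way to model this is as a sequence of in-context learning (ICL)
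problems, each of which sees only the output of the one before~\cite{li}.

Cui et al.~\cite{cui} measured what such a model loses by forgetting its earlier steps.
They compare this ``Stepwise ICL'' with ``Coherent CoT'', which keeps the whole chain in
view, on a regression problem in dimension $d$ with noise variance $\sigma^2$ and $D$
examples. Their main result (Theorem~3.2 of~\cite{cui}, with the baseline in Theorem~3.1
and the comparison in Proposition~3.1) gives the optimal parameters and both losses to
order $1/D$. The two formulas differ by $16/\bigl(((d-1)\sigma^2+2)D\bigr)$, in favor of
Coherent CoT.

However, the derivation is much longer than this answer suggests. The loss is multiplied
out into six expectations, the largest of them a fourfold sum over the examples. Each sum
is divided into cases according to which indices coincide, and the terms of order one
cancel only after all cases have been evaluated. The resulting expansion is for fixed
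parameters, whereas a minimizer varies with $D$.

Our \textbf{main contribution} is a proof that makes the cancellation \emph{before}
squaring. What is left is, up to a remainder, an average of independent copies of one
explicit vector, whose variance takes one line to compute. No mixed moment of several
examples has to be evaluated for the loss formulas: the remainder is bounded by
Cauchy--Schwarz and the usual fourth-moment estimate for a sample mean. That bound holds
for all parameters at once, which also justifies the minimization. No result
of~\cite{cui} is used.

There are two \textbf{by-products}. The strict comparison holds for every $D\ge1$, and the
effect of noise in the demonstrations can be read from the same vector. The latter corrects
several formulas in~\cite{cui} and is not needed for the main result.

\section{Related Works}

\paragraph{Linear Attention in ICL and CoT.}
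The link between a linear attention layer and a gradient step for linear regression is
developed in~\cite{oswald,zhang,mahankali}. As is standard in that literature, we write the
prediction as a linear function of the query and study its coefficient vector. The closest
work is~\cite{cui}. The model, the loss formulas and the optimal ratios below are theirs,
and theirs is the only earlier proof we know. Statement numbers, and our corrections, refer
to their arXiv version of October 2024. Later studies such as~\cite{huang,takanami} treat a
different model, in which CoT repeatedly refines an estimate of the regression vector.

\paragraph{Moments of Functions of Sample Means.}
Our tools are classical. Replacing a function of sample means by its linear part is the
delta method for moments~\cite{cramer,oehlert}, and centering both factors of a product is
the usual route to its variance~\cite{goodman}. The fourth-moment estimate is the one in
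Cantelli's proof of the strong law. The comparison at finite $D$ uses the familiar fact
that slight shrinkage can lower a mean squared error. What we add is their application to
this model, with a remainder bounded relative to the loss itself.

\section{Theoretical Results}

Section~\ref{sec:setup} recalls the model of~\cite{cui}. Section~\ref{sec:main} states the
main result, and Section~\ref{sec:sens} treats noisy demonstrations. Throughout, $d\ge1$
and $\sigma\ge0$ are fixed, implied constants may depend on them, and
\[
\kappa=(d-1)\sigma^2 .
\]

\subsection{Model Setup}\label{sec:setup}

\paragraph{Data generation process.}
A prompt contains $D$ examples $(x_i,z_i,y_i)$ and a query.

\begin{assumption}\label{ass:data}
The vector $\beta$ is uniform on the unit sphere of $\R^d$. Given $\beta$, the examples and
the query triple $(x_q,z_q,y_q)$ are independent copies of $(x,z,y)$, where
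$z=\beta^\top x$, $y=z+\epsilon$, and $x\sim N(0,I_d)$ and $\epsilon\sim N(0,\sigma^2)$ are
independent.
\end{assumption}

\paragraph{The two procedures.}
An attention layer receives a matrix with one column per example and a last column for the
query. Its prediction of a variable is the output entry in that variable's row and the last
column.

\begin{definition}[Stepwise ICL]
One layer predicts $\hat z_q$ from the columns $(x_i,z_i)$ and $(x_q,0)$. A second layer
predicts $\hat y_q$ from the columns $(z_i,y_i)$ and $(\hat z_q,0)$.
\end{definition}

\begin{definition}[Coherent CoT]
A single layer is run twice on the columns $(x_i,z_i,y_i)$. With last column $(x_q,0,0)$ it
predicts $\hat z_q$. With last column $(x_q,\hat z_q,0)$ it predicts $\hat y_q$.
\end{definition}

\paragraph{Model architecture and objective.}
A layer is the map $E\mapsto D^{-1}PEE^\top KE$, where $P=W_{out}W^V$ and
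$K=(W^K)^\top W^Q$.\footnote{The factor $1/D$ is omitted in Eq.~(5) of~\cite{cui}, but is
present in their predictor, Eq.~(7), and in their proofs.} The loss is
$\E(\hat y_q-y_q)^2$. Let $e_z$ and $e_y$ be the coordinate vectors of the $z$ and $y$
entries. The parameters are restricted as in Assumption~3.2 of~\cite{cui}.

\begin{assumption}\label{ass:par}
In Stepwise ICL, the first layer has $K=\diag(u_xI_d,0)$ and $e_z^\top P=e_z^\top/u_x$, and
the second has $K=\diag(u_z,0)$ and $e_y^\top P=e_y^\top/u_z$. In Coherent CoT,
$K=\diag(v_xI_d,v_z,v_y)$, $e_z^\top P=e_z^\top/v_x$ and $e_y^\top P=e_y^\top/v_y$. All
denominators are nonzero.
\end{assumption}

Put $a=v_x/v_y$ and $b=v_z/v_y$. The entry being predicted is zero in the query column, so
only the examples contribute values, and Coherent CoT computes
\begin{equation}\label{eq:pred}
\hat z_q=\frac1D\sum_i z_i\,x_i^\top x_q,\qquad
\hat y_q=\frac1D\sum_i y_i\bigl(a\,x_i^\top x_q+b\,z_i\hat z_q\bigr).
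\end{equation}
Let $L(a,b)$ be the loss of~\eqref{eq:pred}. It is a quadratic polynomial on $\R^2$, and
Assumption~\ref{ass:par} allows exactly the pairs with $a\ne0$. In Stepwise ICL the
parameters $u_x,u_z$ cancel, leaving~\eqref{eq:pred} with $(a,b)=(0,1)$.

\subsection{Coherent CoT vs Stepwise ICL}\label{sec:main}

Both losses come from one estimate. Define
\begin{equation}\label{eq:VF}
V(b)=2(1+b)^2+\sigma^2+(d-1)+\kappa(1-b)^2,\qquad
F(a,b)=D(a+b-1)^2+V(b).
\end{equation}

\begin{lemma}\label{lem:main}
Under Assumption~\ref{ass:data}, there is $C=C(d,\sigma)$ such that, for all $D\ge1$ and
all $(a,b)\in\R^2$,
\[
\bigl|D\bigl(L(a,b)-\sigma^2\bigr)-F(a,b)\bigr|\le\frac{C}{\sqrt D}\bigl(1+F(a,b)\bigr).
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemma}, where $a+b-1$ appears as a bias and $V(b)$
as the variance contributed by one example. Since $F(0,1)=7+d+\sigma^2$, the baseline is an
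immediate special case.

\begin{theorem}[{\cite[Theorem 3.1]{cui}}]\label{thm:icl}
Under Assumptions~\ref{ass:data} and~\ref{ass:par}, all nonzero $u_x,u_z$ give Stepwise ICL
the same loss,
\[
L_{\rm ICL}=L(0,1)=\sigma^2+\frac{7+d+\sigma^2}{D}+O(D^{-3/2}).
\]
\end{theorem}

For Coherent CoT, set
\[
a_*=\frac{4}{\kappa+2},\qquad b_*=\frac{\kappa-2}{\kappa+2}=1-a_* .
\]

\begin{theorem}[{\cite[Theorem 3.2]{cui}}]\label{thm:cot}
Under Assumptions~\ref{ass:data} and~\ref{ass:par}, Coherent CoT has the following
properties.
\begin{enumerate}
\item[(i)] For fixed parameters with $v_y=v_x+v_z$, the loss is
\[
\sigma^2+\frac1D\left(d\sigma^2+1+d+\frac{4v_xv_z}{v_y^2}+\frac{6v_z^2}{v_y^2}
-\frac{v_z(2v_x+v_z)}{v_y^2}\,\kappa\right)+O(D^{-3/2}).
\]
\item[(ii)] For all large $D$ the loss has a global minimizer, and every global minimizer
satisfies
\[
\frac{v_x+v_z}{v_y}=1+O(D^{-3/4}),\qquad
\frac{v_x}{v_y}=a_*+O(D^{-1/4}),\qquad
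\frac{v_z}{v_y}=b_*+O(D^{-1/4}).
\]
\item[(iii)] The minimal loss and $L(a_*,b_*)$ both equal
\[
\sigma^2+\frac1D\left(d\sigma^2+1+d-\frac{(\kappa-2)^2}{\kappa+2}\right)+O(D^{-3/2}).
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:cot}, completes the square in $V$. The comparison of the
two procedures comes next.

\begin{proposition}[{cf.\ \cite[Proposition 3.1]{cui}}]\label{prop:comp}
At $v_x=0$ and $v_z=v_y$, the predictor~\eqref{eq:pred} is that of Stepwise ICL. For every
$D\ge1$, $d\ge1$ and $\sigma\ge0$, some parameters allowed by Assumption~\ref{ass:par} give
Coherent CoT a loss strictly below $L_{\rm ICL}$. Moreover,
\[
L_{\rm ICL}-\min_{a,b}L(a,b)=\frac{16}{(\kappa+2)D}+O(D^{-3/2}).
\]
\end{proposition}

See Appendix~\ref{app:comp} for the proof.

\begin{remark}\label{rem:exact}
In~\cite{cui} the relations in (ii) are written as equalities, obtained after dropping the
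remainder. In that sense they are exact here too: $(a_*,b_*)$ is the unique minimizer of
$F$. For the loss itself they have to be read asymptotically. Indeed,
Appendix~\ref{app:comp} shows that if $\kappa>2$, then $(a_*,b_*)$ minimizes $L$ for no
finite $D$.
\end{remark}

\paragraph{Insights from the proof.}
The two squares in $V$ are the costs of the two routes from $x$ to $y$. The direct route,
of weight $1-b$, lets label noise into the $d-1$ directions orthogonal to $\beta$. This
costs $\kappa(1-b)^2$. The route through $z$, of weight $b$, avoids that noise, but it picks
up the fluctuation of $D^{-1}\sum z_i^2$ twice instead of once. The total weight on this
fluctuation is $(1-b)+2b$, which costs $2(1+b)^2$. At the stepwise point $b=1$ the first
cost has slope zero and the second has positive slope, so lowering $b$ always helps. When
$\kappa<2$ the best $b$ is negative, so the assertion in~\cite[Proposition~3.2]{cui} that
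$v_z$ and $v_y$ have the same sign needs $\kappa>2$.

\subsection{Sensitivity to Noisy Demonstrations}\label{sec:sens}

Now add independent noise $\delta_i$ to one of $y_i$, $x_i$, $z_i$ in every example,
leaving the other two variables and the query unchanged. The noise is $N(0,\tau^2)$ for
$y_i$ or $z_i$, and $N(0,\tau^2I_d)$ for $x_i$. Call the resulting losses $L'_y$, $L'_x$,
$L'_z$.

\begin{theorem}\label{thm:sens}
Under Assumption~\ref{ass:data}, fix $\tau>0$ and $a,b$ with $a+b=1$. Up to errors
$O(D^{-3/2})$,
\[
L'_y-L=\frac{\tau^2\bigl(1+(d-1)a^2\bigr)}{D},\quad
L'_x-L=\frac{\tau^2d\,(1+a^2\sigma^2)}{D},\quad
L'_z-L=\frac{\tau^2b^2(d+3+\sigma^2)}{D}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:sens}. It differs from Theorems~3.3--3.5
of~\cite{cui}. Label noise costs order $1/D$, rather than the $o(1/D)$ stated there. As a
check, such noise simply raises the variance of $\epsilon_i$ to $\sigma^2+\tau^2$, and the
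same cost follows from~\eqref{eq:VF}. Also, their $\sigma^2\tau^2$ terms for $x$ and $z$
lack factors $d/D$ and $1/D$, respectively.

The ordering $L'_z>L'_y$ in their Proposition~3.3 fails near $\kappa=2$, where $b_*$
vanishes. Their qualitative conclusion does hold in high dimension. At $(a_*,b_*)$, with
$\sigma>0$ fixed and $d\to\infty$, the coefficient of $\tau^2/D$ tends to $1$ for $y$ and is
asymptotic to $d$ for both $x$ and $z$.

\section{Conclusion}

To first order, the excess loss of Coherent CoT is a squared bias plus the variance of a
sample mean. Computing that variance for one example recovers the loss of Stepwise ICL, the
optimal parameters and loss of Coherent CoT, and the gap between the two procedures. As
in~\cite{cui}, optimality is within the family of Assumption~\ref{ass:par}, and the
expansions are for fixed dimension.

\appendix

\section{Proofs}

Write $|\cdot|$ for the Euclidean norm and $\|U\|=(\E|U|^2)^{1/2}$. Means and independence
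are understood given $\beta$. Because $|z|\le|x|$, all moment bounds are uniform in $\beta$.

\subsection{Proof of Lemma~\ref{lem:main} and Theorem~\ref{thm:icl}}\label{app:lemma}

The averages
\[
A=\frac1D\sum_i y_ix_i,\qquad B=\frac1D\sum_i z_ix_i,\qquad T=\frac1D\sum_i y_iz_i
\]
have means $\beta$, $\beta$ and $1$. By~\eqref{eq:pred}, $\hat y_q=w^\top x_q$ with
$w=aA+bTB$. The query is independent of the examples, so
\begin{equation}\label{eq:risk}
L(a,b)-\sigma^2=\|w-\beta\|^2 .
\end{equation}
Put $s=a+b-1$. Centering the three averages gives the identity
\begin{equation}\label{eq:split}
w-\beta=s\beta
+\underbrace{(1-b)(A-\beta)+b(B-\beta)+b(T-1)\beta}_{M}
+\underbrace{s(A-\beta)+b(T-1)(B-\beta)}_{R}.
\end{equation}

\paragraph{The main term.}
Write $x=z\beta+x_\perp$. Then $M$ is the average of $D$ independent copies of the centered
vector
\begin{align}
\xi&=(1-b)(yx-\beta)+b(zx-\beta)+b(yz-1)\beta \label{eq:xi}\\
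&=\bigl[(1+b)(z^2-1)+\epsilon z\bigr]\,\beta+\bigl[z+(1-b)\epsilon\bigr]\,x_\perp .\notag
\end{align}
Here $x_\perp$ is orthogonal to $\beta$, and $z,\epsilon,x_\perp$ are independent and
centered, with $\E z^2=1$, $\E(z^2-1)^2=2$ and $\E|x_\perp|^2=d-1$. Hence
\[
\|\xi\|^2=2(1+b)^2+\sigma^2+\bigl(1+(1-b)^2\sigma^2\bigr)(d-1)=V(b),
\]
and therefore $D\|s\beta+M\|^2=Ds^2+V(b)=F$.

\paragraph{The remainder.}
If $\bar U$ averages $D$ independent copies of a centered scalar $U$, then
\[
\E\bar U^2=\frac{\E U^2}{D},\qquad
\E\bar U^4=\frac{\E U^4+3(D-1)(\E U^2)^2}{D^3}\le\frac{3\,\E U^4}{D^2}.
\]
Applied to each coordinate, the first formula gives $\|A-\beta\|\le c/\sqrt D$, and the
second with Cauchy--Schwarz gives $\|(T-1)(B-\beta)\|\le c/D$, where $c=c(d,\sigma)$.
By~\eqref{eq:VF}, both $\sqrt D\,|s|$ and $|1+b|$ are at most $\sqrt F$. Thus
\[
r:=\sqrt D\,\|R\|\le\frac{c\,(\sqrt D\,|s|+|b|)}{\sqrt D}
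\le\frac{c\,(1+2\sqrt F)}{\sqrt D}.
\]
By the triangle inequality, $\sqrt D\,\|w-\beta\|$ is within $r$ of $\sqrt F$. Their squares
therefore differ by at most $r(2\sqrt F+r)\le C(1+F)/\sqrt D$. With~\eqref{eq:risk}, this
proves the lemma. Theorem~\ref{thm:icl} is the case $(a,b)=(0,1)$. \qed

\subsection{Proof of Theorem~\ref{thm:cot}}\label{app:cot}

Let $V_*=d\sigma^2+1+d-(\kappa-2)^2/(\kappa+2)$. Collecting powers of $b$
in~\eqref{eq:VF} gives
\begin{equation}\label{eq:square}
V(b)=d\sigma^2+1+d+(\kappa+2)b^2-2(\kappa-2)b=V_*+(\kappa+2)(b-b_*)^2 .
\end{equation}
If $a+b=1$, then $F=V(b)$ and $(\kappa+2)b^2-2(\kappa-2)b=4ab+6b^2-\kappa b(2a+b)$. So (i)
follows from Lemma~\ref{lem:main}.

By~\eqref{eq:risk}, minimizing $L$ over $\R^2$ amounts to projecting $\beta$ onto the span
of $A$ and $TB$ in mean square, so a minimizer exists. Let $(a,b)$ be any minimizer, and
take $D$ so large that $\eta=C/\sqrt D\le1/2$. The lemma, applied at $(a,b)$ and at
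$(a_*,b_*)$, gives
\begin{align*}
(1-\eta)\bigl(1+F(a,b)\bigr)&\le1+D\bigl(L(a,b)-\sigma^2\bigr)\\
&\le1+D\bigl(L(a_*,b_*)-\sigma^2\bigr)\le(1+\eta)(1+V_*).
\end{align*}
Since $F\ge V_*$, every member of this chain is $1+V_*+O(\eta)$. The two middle members
give (iii). The first gives
\[
D(a+b-1)^2+(\kappa+2)(b-b_*)^2=F(a,b)-V_*=O(D^{-1/2}),
\]
which yields the estimates in (ii). Finally, $a_*>0$, so $a\neq0$ for large $D$, and the
minimizers over $\R^2$ are allowed by Assumption~\ref{ass:par}. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

The first assertion was noted after~\eqref{eq:pred}. The size of the gap follows from the
two theorems, since $V(1)-V_*=(\kappa+2)(1-b_*)^2=16/(\kappa+2)$.

For the strict inequality at every $D$, let $S=\beta^\top B=D^{-1}\sum_i z_i^2$. Averaging
$T$ over the $\epsilon_i$ gives $S$, so $\E[TS]=\E S^2=1+2/D$. If $a+b=1$ and $b>0$, it
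follows that $\E[\beta^\top(w-\beta)]=2b/D$. By~\eqref{eq:risk},
\[
\frac{d}{d\lambda}L(\lambda a,\lambda b)\Big|_{\lambda=1}
=2\,\E\bigl[w^\top(w-\beta)\bigr]=2\|w-\beta\|^2+\frac{4b}{D}>0 .
\]
So slightly shrinking any such pair lowers the loss. In particular $L(0,\lambda)<L(0,1)$
for some $\lambda\in(0,1)$, and by continuity $L(a',\lambda)<L_{\rm ICL}$ for small
$a'\ne0$. The same derivative at $(a_*,b_*)$ proves the last claim of
Remark~\ref{rem:exact}. \qed

\subsection{Proof of Theorem~\ref{thm:sens}}\label{app:sens}

Form $A,B,T$ from the perturbed examples. Their means are unchanged, and their summands
still have bounded fourth moments. Hence~\eqref{eq:risk} and~\eqref{eq:split} hold with
$s=0$, $\|M\|=O(D^{-1/2})$ and $\|R\|=O(1/D)$.

The expression~\eqref{eq:xi} is affine in each of $x,y,z$ separately. The perturbation
therefore changes $\xi$ to $\xi+\zeta$, where $\zeta$ is linear in $\delta$, and so
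$\E[\xi^\top\zeta]=0$. Consequently $L'-L=\|\zeta\|^2/D+O(D^{-3/2})$. In the three cases,
\begin{align*}
\zeta_y&=\delta\,(z\beta+a\,x_\perp),
&\|\zeta_y\|^2&=\tau^2\bigl(1+(d-1)a^2\bigr),\\
\zeta_x&=(z+a\epsilon)\,\delta,
&\|\zeta_x\|^2&=\tau^2d\,(1+a^2\sigma^2),\\
\zeta_z&=b\,\delta\,\bigl((2z+\epsilon)\beta+x_\perp\bigr),
&\|\zeta_z\|^2&=\tau^2b^2(d+3+\sigma^2).
\end{align*}
These are the stated coefficients. \qed

\end{document}
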